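# Sharp learning rates for coefficient regularization regression without projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regression with an $\ell^p$ penalty on the kernel coefficients, $1\le p\le2$, is often analysed after its output has been projected onto the range of the labels. We determine the worst-case error of the output itself. The upper bound needs only a source condition of order $r\le1$ and a capacity condition with exponent $s$. It is matched up to constants for standard kernels, including Gaussian and sufficiently smooth Matérn kernels in dimension at least two. For these Matérn kernels the algorithm attains the minimax exponent if and only if $(3p-2)(4r+s)\ge4p$. For the Gaussian kernel we find the learning exponent for all $p$ and $r$. When the target lies in the reproducing kernel Hilbert space, it equals $3/2-1/p$, whereas the projected output has exponent $1$.

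**Keywords:** Least squares regression; Coefficient regularization; Projection operator; Stepping-stone function; Lower bounds

## 1. Introduction

Let $X$ be a compact metric space and $\rho$ a probability distribution on $X\times[-1,1]$ with marginal $\rho_X$. We wish to estimate $f_\rho(x)=\mathbb E(y|x)$ from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. The excess least squares risk of $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|_K$. For $1\le p\le2$ and $\lambda>0$, coefficient regularization returns $f_{\mathbf z,\lambda}=\sum_ic_iK_{x_i}$, where $\mathbf c$ minimizes

$$\frac1m\sum_{j=1}^m\Big(\sum_{i=1}^mc_iK(x_i,x_j)-y_j\Big)^2+\lambda\Omega(\mathbf c),\qquad \Omega(\mathbf c)=m^{p-1}\sum_{i=1}^m|c_i|^p.\tag{1}$$

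All statements below hold for every minimizer.

Error bounds for such schemes were obtained in [12] for $p=1$, in [11] for $p=2$, and in [13] for $p\le1$. When $p=2$ the algorithm is linear, and Guo and Shi [6] reached minimax rates by operator methods. Nie and Wang [10] covered $1\le p\le2$ with a constructive stepping-stone function. Their theorem concerns the projected output $\pi(f_{\mathbf z,\lambda})$, where $\pi(f)=\max\{-1,\min\{f,1\}\}$. In their Remark 2 they note that projection does not control $\|f_{\mathbf z,\lambda}\|_K$, and suggest that a better bound on this norm could improve the rate. Lin, Zeng, Fang and Xu [8] asked whether generalization depends on $p$ at all. For Gaussian kernels of varying width they obtained the same nearly optimal rate for every $p$.

This paper finds how large the $K$-norm of the output can be and what this costs in prediction. Without projection the rate depends on $p$, even for a fixed Gaussian kernel and a target in $\mathcal H_K$.

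Several ideas come from earlier work. Our stepping stone follows [10], with regularized quadrature weights as in Bach [1]. Lemma 1 uses the optimal design argument of Kiefer and Wolfowitz [7]. Lemma 4 uses the projection device of Dalalyan, Hebiri and Lederer [3]. Vaškevičius and Zhivotovskiy [16] showed that constrained linear least squares can be inferior to nonlinear predictors when the marginal is unrestricted. Our lower bound is in that spirit, but its cause is the penalty: for $p<2$, algorithm (1) prefers to explain the bulk of the data through a few rare sample points.

## 2. Main results

Let $L_Kf=\int K_xf(x)\,d\rho_X(x)$. For $0<r\le1$, let $\mathcal P_r$ be the set of distributions on $X\times[-1,1]$ such that $f_\rho=L_K^rg$ with $\|g\|_\rho\le1$. As in [10], nothing is assumed about $\rho_X$.

**Definition 1.** Let $\mathcal N_2(\varepsilon)$ be the supremum, over all empirical measures $\nu$ on $X$, of the $\varepsilon$-covering number in $L^2_\nu$ of the unit ball of $\mathcal H_K$. The kernel has *capacity exponent* $s\in(0,2)$ if

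$$\log\mathcal N_2(\varepsilon)\le c_s\varepsilon^{-s}\qquad\text{for all }\varepsilon>0.\tag{2}$$

The exponent is *attained* if, for some $c>0$ and every $n$, there are $n$ points whose kernel matrix has smallest eigenvalue at least $cn^{1-2/s}$.

**Definition 2.** The kernel is *locally Euclidean* if $X$ contains a homeomorphic copy of the closed unit disc of $\mathbb R^2$ on which

$$K(-x,-x')=K(x,x'),\qquad K(x,x')-K(-x,x')=a(x,x')\,x\cdot x',\tag{3}$$

where $0<a_1\le a(x,x')\le a_2<\infty$.

Suppose that $X=[0,1]^d$, $d\ge2$, and $K(x,x')=\Psi(|x-x'|^2)$, where $\Psi$ is $C^1$ on a right neighbourhood of $0$ and $\Psi'(0)<0$. The mean value theorem gives (3) on any small planar disc, after rescaling. Two examples are the following.

- The Gaussian kernel is locally Euclidean and satisfies (2) for every $s$ [18].
- The Matérn kernel of Sobolev order $\alpha>d/2+1$ is locally Euclidean. It satisfies (2) with $s=d/\alpha$ [4], and this exponent is attained on regular grids [17, Chapter 12].

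We use the notation

$$b=\frac s2,\qquad q=\frac32-\frac1p\in\Big[\frac12,1\Big],\qquad \omega=2r+p(1-r),\qquad \lambda=\gamma^\omega .$$

Thus $\gamma$ is a reparametrization of $\lambda$. We also put

$$f_\gamma=L_K(L_K+\gamma I)^{-1}f_\rho\in\mathcal H_K,\qquad \Theta=\gamma^{2r-1}\min\{m,\gamma^{-1/q}\}^{1-q}.$$

Let $\ell_m=1$ if $p>1$ and $\ell_m=\log(em)$ if $p=1$. The positive constants $c,C$ depend only on $K,p,r,s$ and may change from line to line.

**Theorem 1.** *Assume (2) and $\rho\in\mathcal P_r$, and let*

$$\max\big\{1/m,\ (\ell_m/m)^{1/(2r+b)}\big\}\le\gamma\le1.\tag{4}$$

*For $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\big(\gamma^{2r}+\gamma^{2r-1}m^{-q}\big)\log^3\frac{10}\delta,\qquad
\|f_{\mathbf z,\lambda}-f_\gamma\|_K^2\le C\,\Theta\log^2\frac{10}\delta .$$

**Theorem 2.** *Let $K$ be locally Euclidean. There are $c,\gamma_0>0$ and $m_0$ with the following properties for all $m\ge m_0$.*

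*(a) For every $0<\gamma\le\gamma_0$ there is $\rho\in\mathcal P_r$ such that, with probability at least $c$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge c\Big(\gamma^{2r}+\gamma^{2r-1}m^{-q}+\frac1m+\frac1{m^2\lambda^{1/p}}\Big).\tag{5}$$

*For $\gamma>\gamma_0$ the same holds with right-hand side $c$.*

*(b) If $p<2$, then for every $0<\gamma\le\gamma_0$ there is $\rho\in\mathcal P_r$ such that, with probability at least $c$, both $\|f_{\mathbf z,\lambda}\|_\infty^2$ and $\|f_{\mathbf z,\lambda}-f_\gamma\|_\infty^2$ are at least $c\,\Theta$.*

So the worst-case error has exact order $\gamma^{2r}+\gamma^{2r-1}m^{-q}$ throughout the range (4). We next optimize over all $\lambda>0$.

**Definition 3.** The *learning exponent* $\eta(p,r)$ is the supremum of those $\eta$ for which some deterministic sequence $\lambda_m>0$ satisfies

$$\lim_{m\to\infty}\ \sup_{\rho\in\mathcal P_r}\mathbb P\big\{\|f_{\mathbf z,\lambda_m}-f_\rho\|_\rho^2>m^{-\eta}\big\}=0.$$

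The benchmark is the usual minimax exponent $\eta^*=4r/(4r+s)$; see [2,5,14].

**Theorem 3.** *Let $K$ be locally Euclidean, $1\le p\le2$ and $0<r\le1$.*

*(a) If (2) holds for every $s$, as for the Gaussian kernel, then*

$$\eta(p,r)=\begin{cases}r\big(3-\frac2p\big),&r\le\frac12,\\[2pt] \min\big\{1,\ \frac52-\frac1p-\frac1{2r}\big\},&r\ge\frac12.\end{cases}$$

*(b) If (2) holds and $s$ is attained, then $\eta(p,r)\le\eta^*$, and*

$$\eta(p,r)=\eta^*\quad\Longleftrightarrow\quad(3p-2)(4r+s)\ge4p .$$

*For $r\le\frac12$ we have $\eta(p,r)=\min\{\eta^*,\ r(3-2/p)\}$. For $r>\frac12$ we have $\eta(p,r)\ge\min\{\eta^*,\ q+\frac{4r-2}{4r+s}\}$.*

**Remark 1.** The lower estimates of $\eta(p,r)$ in part (b) use only (2). They are never smaller than the exponent $\min\{r,\frac{2pr}{2pr+2sr+sp}\}$ obtained with projection in [10]. They are strictly larger unless $p=1$ and $r\le\frac12$. For $r=1$, the exponent $\frac{2p}{2p+2s+sp}$ is replaced by the minimax value $\frac4{4+s}$ for every $p$.

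**Remark 2.** Take the Gaussian kernel, $p=1$ and $\|f_\rho\|_K\le1$. The learning exponent is $\frac12$, against $1$ for $p=2$. For $\gamma\le m^{-1/2}$ in the range (4), the worst-case order of $\|f_{\mathbf z,\lambda}\|_K$ is exactly $m^{1/4}$. Hence no iteration argument can bound this norm by a constant.

Projection repairs the loss in prediction. Apply the uniform estimate in [10, Proposition 2] to the labels $f_\rho(x_i)$. At any fixed confidence, for $R\ge1$ and all $\|f\|_K\le R$, it gives

$$\|\pi(f)-f_\rho\|_\rho^2\le\frac2m\sum_{i=1}^m(f(x_i)-f_\rho(x_i))^2+CR^{\frac{2s}{2+s}}m^{-\frac2{2+s}}.$$

Take $f=f_{\mathbf z,\lambda}$, $r=\frac12$, and the smallest $\gamma$ in (4). The first term is $O(\gamma)$ by Proposition 2 below, and $R=O(m^{1/4})$ by Theorem 1. Since $s$ is arbitrary, the projected output has exponent $1$ for every $p$.

**Remark 3.** If $r>\frac12$ and the criterion in Theorem 3(b) fails, we prove $q+\frac{4r-2}{4r+s}\le\eta(p,r)<\eta^*$ but do not identify the exact value. Also, the lower bounds concern parameters fixed in advance, as in [10], and the unfavourable distribution depends on $m$ and $\lambda$.

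## 3. Error decomposition

In Sections 3–5 and in Proposition 3 we assume the hypotheses of Theorem 1 and write $t=\log(10/\delta)$.

On $\mathbb R^m$ we use the inner product $\langle g,g'\rangle_m=\frac1m\sum_ig_ig_i'$ and the normalized $\ell^k$ norms $\|g\|_{k,m}$, with $\|\cdot\|_m=\|\cdot\|_{2,m}$. Functions are measured through their sample values. Let $S:\mathcal H_K\to\mathbb R^m$ be the sampling operator. Then $S^*g=\frac1m\sum_ig_iK_{x_i}$, and the penalty of this expansion is $\|g\|_{p,m}^p$. Put

$$T_\nu=\int K_x\otimes K_x\,d\nu(x),\qquad T=T_{\rho_X},\qquad T_{\mathbf z}=S^*S .$$

**Lemma 1.** *(i) For every finitely supported probability measure $\nu$, the $n$-th eigenvalue of $T_\nu$ is at most $C_1n^{-1/b}$.*

*(ii) For every $n\ge1$ there is a subspace $V_n\subset\mathcal H_K$ with $\dim V_n\le n$ and $\sup_x\operatorname{dist}(K_x,V_n)^2\le Cn^{1-1/b}$.*

**Proof.** By continuity, it suffices to prove (i) for empirical measures. If the $n$-th eigenvalue is $\mu_n>0$, the image of the unit ball in $L^2_\nu$ contains an $n$-dimensional ball of radius $\sqrt{\mu_n}$. Comparing volumes gives $n\log2\le c_s(\sqrt{\mu_n}/2)^{-s}$, which is (i).

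For (ii), set $\sigma=C_1n^{-1/b}$. Choose a finite $F\subset X$ such that $\{K_x:x\in F\}$ is a $\sqrt{n\sigma}$-net of all kernel sections, and work in its span. Let $\nu$ maximize $\log\det(T_\nu+\sigma I)$ among probability measures on $F$. For $x\in F$, the derivative towards the point mass at $x$ is nonpositive. Therefore

$$\langle K_x,(T_\nu+\sigma I)^{-1}K_x\rangle_K\le\operatorname{tr}\big(T_\nu(T_\nu+\sigma I)^{-1}\big)\le n+\frac{C_1}\sigma\sum_{i>n}i^{-1/b}\le Cn .$$

Let $V_n$ be spanned by the first $n$ eigenvectors of $T_\nu$, or by all of them if there are fewer. On its complement $T_\nu+\sigma I\le2\sigma I$. Hence $\operatorname{dist}(K_x,V_n)^2\le Cn\sigma$ on $F$, and the net property extends this to $X$. □

We recall the operator Bernstein inequality; see [9] and [5, Appendix A].

**Lemma 2.** *Let $Z^{(1)},\dots,Z^{(m)}$ be independent copies of a random self-adjoint Hilbert–Schmidt operator $Z$ on a separable Hilbert space. Suppose that $\|Z\|\le\beta$ and $\mathbb EZ^2\le V$, where $V\neq0$ has finite trace. Put $H=\log(2e\operatorname{tr}V/\|V\|)$. For $u\ge1$, with confidence $1-2e^{-u}$,*

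$$\Big\|\frac1m\sum_iZ^{(i)}-\mathbb EZ\Big\|\le C\Big(\frac{\beta Hu}m+\sqrt{\frac{\|V\|Hu}m}\Big),$$

*where $C$ is an absolute constant.*

**Lemma 3.** *There is a constant $C_0$ such that, for $\tau=C_0t/m$, with confidence $1-4e^{-t}$,*

$$\|f\|_\rho^2\le2\|f\|_m^2+\tau\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K.\tag{6}$$

**Proof.** Let $A=(T+\tau I)^{-1/2}$ and $\phi=AK_x$, so that $\mathbb E\,\phi\otimes\phi\le I$. Put $W_0=\{0\}$ and $W_l=V_2+V_4+\dots+V_{2^l}$. Let $R_l$ be the orthogonal projection onto $(AW_l)^\perp$. By Lemma 1,

$$\|R_l\phi\|_K^2\le\beta_l:=C\,2^{-l(1/b-1)}/\tau .$$

Thus $\phi\otimes\phi=\sum_{l\ge0}Z_l$ uniformly in $x$, where

$$Z_l=R_l\phi\otimes R_l\phi-R_{l+1}\phi\otimes R_{l+1}\phi .$$

We have $\|Z_l\|\le\beta_l$. The inequality $(P-Q)^2\le2P^2+2Q^2$ for self-adjoint operators gives $\mathbb EZ_l^2\le4\beta_lI$.

With $\psi=(R_l-R_{l+1})\phi$ we can also write $Z_l=\psi\otimes R_l\phi+R_{l+1}\phi\otimes\psi$. The projection $R_l-R_{l+1}$ has rank at most $2^{l+2}$, so

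$$\operatorname{tr}\mathbb EZ_l^2\le4\beta_l\,\mathbb E\|\psi\|_K^2\le2^{l+4}\beta_l .$$

Let $V$ be $\mathbb EZ_l^2$ plus $\beta_l$ times a rank-one projection. Then $\beta_l\le\|V\|\le5\beta_l$ and $H\le C(l+1)$.

Apply Lemma 2 to each $Z_l$ with $u=t+l$. The failure probabilities sum to less than $4e^{-t}$. Outside these events,

$$\|A(T-T_{\mathbf z})A\|\le C\sum_{l\ge0}(e_l+\sqrt{e_l}),\qquad e_l=C_0^{-1}(l+1)^22^{-l(1/b-1)} .$$

This is at most $\frac12$ when $C_0$ is large. Then $T\le2T_{\mathbf z}+\tau I$, which is (6). □

Applying (6) to $f_{\mathbf z,\lambda}-f_\gamma$ gives the decomposition

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le2\|f_\gamma-f_\rho\|_\rho^2+4\|f_{\mathbf z,\lambda}-f_\gamma\|_m^2+2\tau\|f_{\mathbf z,\lambda}-f_\gamma\|_K^2.\tag{7}$$

We call the three terms the regularization, sample and extrapolation errors. The stepping-stone function used to estimate them is

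$$f_*=S^*g_*,\qquad g_*=S(T_{\mathbf z}+\tau I)^{-1}f_\gamma .$$

## 4. Regularization error

**Proposition 1.** *We have $\|f_\gamma-f_\rho\|_\rho\le\gamma^r$. With confidence $1-5e^{-t}$, inequality (6) holds together with*

$$\|g_*\|_{p,m}\le\sqrt2\,\gamma^{r-1},\qquad\|f_*-f_\gamma\|_K^2\le Ct\gamma^{2r-1},\qquad\|f_*-f_\gamma\|_m^2+\|f_\gamma-f_\rho\|_m^2\le Ct\gamma^{2r}.$$

**Proof.** Let $g_\gamma=(L_K+\gamma I)^{-1}f_\rho$. Spectral calculus gives $\|g_\gamma\|_\rho\le\gamma^{r-1}$. Since $f_\rho-f_\gamma=\gamma g_\gamma$, the first claim follows. Moreover,

$$\|f_\gamma\|_K^2=\|L_K^{1/2}g_\gamma\|_\rho^2\le C\max\{1,\gamma^{2r-1}\}\le Cm\gamma^{2r},\tag{8}$$

where the last step uses (4). The variable $(f_\gamma(x)-f_\rho(x))^2$ is therefore bounded by $Cm\gamma^{2r}$ and has mean at most $\gamma^{2r}$. The scalar Bernstein inequality yields $\|f_\gamma-f_\rho\|_m^2\le Ct\gamma^{2r}$ with confidence $1-e^{-t}$.

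Now assume (6). Put $\varphi=(T_{\mathbf z}+\tau I)^{-1}f_\gamma$ and $Q=\|\varphi\|_m^2+\tau\|\varphi\|_K^2$. Then

$$Q=\langle f_\gamma,\varphi\rangle_K=\int g_\gamma\varphi\,d\rho_X\le\gamma^{r-1}\sqrt{2Q},$$

so $Q\le2\gamma^{2r-2}$. This bounds $\|g_*\|_{p,m}\le\|\varphi\|_m$. Since $f_\gamma-f_*=\tau\varphi$ and $m\gamma\ge1$, it also gives

$$\|f_*-f_\gamma\|_K^2\le\tau Q\le Ct\gamma^{2r-1}.$$

Finally, by (8),

$$\|f_*-f_\gamma\|_m^2=\tau^2\|T_{\mathbf z}^{1/2}(T_{\mathbf z}+\tau I)^{-1}f_\gamma\|_K^2\le\tau\|f_\gamma\|_K^2\le Ct\gamma^{2r}.\qquad\square$$

## 5. Sample error

Let $\xi_i=y_i-f_\rho(x_i)$, and let $p'$ be the exponent conjugate to $p$.

**Lemma 4.** *With confidence $1-2e^{-t}$, every $g\in\mathbb R^m$ satisfies*

$$\langle\xi,SS^*g\rangle_m\le C\sqrt t\,\gamma^r\|S^*g\|_m+\tfrac14\gamma^{1+r}\|g\|_{p,m}.$$

**Proof.** Condition on the inputs. Then the $\xi_i$ are independent, centred and bounded by $2$. Let $n=\lceil C_2t\gamma^{-b}\rceil$, where $C_2\ge1$ is chosen below. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of $SV_n$ and the first $\min\{n,m\}$ eigenvectors of $SS^*$.

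The operator $(I-\Pi)S$ vanishes on $V_n$, and by Lemma 1(i) its squared norm is at most $C_1n^{-1/b}$. By Lemma 1(ii), the vectors $\psi_j=(I-\Pi)SK_{x_j}$ satisfy $\|\psi_j\|_m^2\le Cn^{1-2/b}$. With $\zeta_j=\langle\xi,\psi_j\rangle_m$ we have

$$\langle\xi,SS^*g\rangle_m=\langle\Pi\xi,SS^*g\rangle_m+\langle\zeta,g\rangle_m\le\|\Pi\xi\|_m\|S^*g\|_m+\|\zeta\|_{p',m}\|g\|_{p,m}.$$

Hoeffding's inequality implies $\mathbb E|\zeta_j|^k\le(Ckn^{1-2/b}/m)^{k/2}$ for $k\ge2$. Take $k=\max\{p',t\}$ if $p>1$ and $k=t+\log m$ if $p=1$. In both cases $\|\zeta\|_{p',m}\le e\|\zeta\|_{k,m}$ and $k\le Ct\ell_m$. By Markov's inequality, with confidence $1-e^{-t}$,

$$\|\zeta\|_{p',m}^2\le\frac{Ct\ell_m}m\,n^{1-2/b}\le\frac C{C_2}\,\frac{\ell_m\gamma^{2-b}}m\le\frac C{C_2}\gamma^{2+2r}.$$

Here we used $2/b-1\ge1$ and (4). Fix $C_2$ so that $C/C_2\le1/16$.

The unit sphere of the range of $\Pi$ has a $\frac12$-net with at most $5^{2n}$ points. Hoeffding's inequality and a union bound give $\|\Pi\xi\|_m^2\le C(n+t)/m\le Ct\gamma^{2r}$ with confidence $1-e^{-t}$. □

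**Proposition 2.** *Write $f_{\mathbf z,\lambda}=S^*\hat g$, where $\hat g=m\mathbf c$. On the events of Proposition 1 and Lemma 4,*

$$\|f_{\mathbf z,\lambda}-f_*\|_m^2+\|f_{\mathbf z,\lambda}-f_\rho\|_m^2\le Ct\gamma^{2r},\qquad\|\hat g-g_*\|_{p,m}\le Ct^{1/p}\gamma^{r-1}.$$

**Proof.** Comparing $\hat g$ with $g_*$ in (1) gives

$$\|f_{\mathbf z,\lambda}-f_\rho\|_m^2+\lambda\|\hat g\|_{p,m}^p\le\|f_*-f_\rho\|_m^2+\lambda\|g_*\|_{p,m}^p+2\langle\xi,SS^*(\hat g-g_*)\rangle_m .$$

Put $E=\|f_{\mathbf z,\lambda}-f_*\|_m$ and $U=\gamma^{1-r}\|\hat g\|_{p,m}$, so that $\lambda\|\hat g\|_{p,m}^p=\gamma^{2r}U^p$. Proposition 1 and Lemma 4 yield

$$\tfrac12E^2+\gamma^{2r}U^p\le Ct\gamma^{2r}+C\sqrt t\,\gamma^rE+\tfrac12\gamma^{2r}U .$$

Since $U\le1+U^p$, we obtain $E^2\le Ct\gamma^{2r}$ and $U^p\le Ct$. The triangle inequality completes the proof. □

## 6. Extrapolation error

The exponent $q$ enters through the following estimate.

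**Proposition 3.** *On the same events, $\|f_{\mathbf z,\lambda}-f_\gamma\|_K^2\le Ct^2\Theta$.*

**Proof.** Let $g=\hat g-g_*$, $f=S^*g$, $G=\|g\|_{p,m}$ and $E=\|f\|_m$. Since $2/p'=2q-1$,

$$\|f\|_K^2=\langle g,Sf\rangle_m\le G\|f\|_{p',m}\le G\,E^{2q-1}\Big(\max_i|f(x_i)|\Big)^{2-2q}.$$

The maximum is at most $\sqrt m\,E$ and at most $\kappa\|f\|_K$. With Proposition 2, these two bounds give

$$\|f\|_K^2\le GEm^{1-q}\le Ct^{3/2}\gamma^{2r-1}m^{1-q},\qquad
\|f\|_K^2\le C(GE^{2q-1})^{1/q}\le Ct^{1/q}\gamma^{2r-1/q}.$$

Hence $\|f\|_K^2\le Ct^2\Theta$. Finally, $\|f_*-f_\gamma\|_K^2\le Ct\gamma^{2r-1}\le Ct\Theta$. □

We now show that this loss occurs. For the rest of the section, $K$ is locally Euclidean and all points lie in its disc. Put $D_x=K_x-K_{-x}$. By (3), $D_x$ is odd on the disc and

$$D_x(x')=a(x,x')\,x\cdot x',\qquad\|D_x\|_K^2=2D_x(x)\le2a_2|x|^2 .$$

Write $f^o(x)=\frac12(f(x)-f(-x))$ for the odd part of $f$. If $f=\sum_ic_iK_{x_i}$, then

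$$f^o=\frac12\sum_ic_iD_{x_i},\qquad\sum_i|c_i|\le\Omega(\mathbf c)^{1/p}.\tag{9}$$

**The configuration.** Let $B\ge1$ be a large constant, fixed in Lemma 5, and let $0<h\le\frac12$.

If $p<2$, take $N\in[N_0,m]$ with $hN^{q/2}\le\frac12$, and set

$$\theta=BN^{-(1-q)/2},\quad k=hN^{q/2},\quad u=h\big(\theta,\sqrt{1-\theta^2}\big),\quad v=(k,0),\quad w=(1,0).$$

Here $N_0\ge10$ is chosen after $B$, so large that $\theta\le a_1/(2a_2)$. The marginal $\rho_X$ gives mass $1/N$ to each of $\pm v$ and mass $1/m$ to each of $\pm w$. It divides the rest equally between $\pm u$.

If $p=2$, set $\theta=\frac12$ and omit the points $\pm v$, together with every condition on them.

Let $\mathcal A$ be the event that

- neither of $\pm w$ is sampled,
- each of $\pm u$ is sampled at least $m/4$ times, and
- each of $\pm v$ is sampled between $m/(2N)$ and $2m/N$ times.

Then $\mathbb P(\mathcal A)\ge c$ for large $m$, uniformly in $N$. Indeed, the first requirement has probability tending to $e^{-2}$. Given it, the second has probability tending to $1$. For the third, pass to a subsequence along which $m/N\to\mu\in[1,\infty]$. If $\mu=\infty$, use Chebyshev's inequality. Otherwise the two counts converge to independent Poisson variables of mean $\mu$, and both equal $\lceil\mu\rceil\in(\mu/2,2\mu)$ with positive probability.

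**Lemma 5.** *Let $\varepsilon>0$, and suppose that*

$$\lambda=\varepsilon^{2-p}h^{2p}\quad(p<2),\qquad\lambda=h^4/B\quad(p=2).\tag{10}$$

*Assume that $\mathcal A$ occurs, that the labels at $\pm v$ vanish, and that the average labels $\bar y_\pm$ at $\pm u$ satisfy $|\bar y_\pm\mp\varepsilon|\le\varepsilon/B$. If $B$ is large enough in terms of $a_1,a_2$, then*

$$f_{\mathbf z,\lambda}^o(w)\ge\frac{a_1}{8a_2}\,\frac\varepsilon{h\theta}.$$

**Proof.** In this proof $C$ does not depend on $B$. Replace the labels at each point by their average. This changes (1) by a constant. Call the resulting objective $J$.

*Case 1: $p<2$.* Consider the competitor $\beta_0D_v$ with $\beta_0=\varepsilon/D_v(u)$, and spread its two coefficients equally over the copies of $\pm v$. It takes the values $\pm\varepsilon$ at $\pm u$. Since $u\cdot v=Bh^2N^{1-1/p}$, its penalty satisfies

$$\lambda\Omega\le2\lambda(2N)^{p-1}\beta_0^p\le C\varepsilon^2B^{-p}.$$

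Its loss at $\pm v$ is at most

$$\frac4N(\beta_0a_2k^2)^2\le C\varepsilon^2B^{-2}N^{2q+2/p-3}=C\varepsilon^2B^{-2}.$$

Therefore $\min J\le C\varepsilon^2/B$.

By (9), $f^o_{\mathbf z,\lambda}=\alpha D_u+\beta D_v$ with $|\alpha|\le\Omega(\mathbf c)^{1/p}$. The bound on $\min J$ implies

$$|f^o_{\mathbf z,\lambda}(u)-\varepsilon|\le C\varepsilon B^{-1/2},\qquad|\alpha|\le CB^{-1/p}\varepsilon/h^2 .$$

For large $B$ we get $f^o_{\mathbf z,\lambda}(u)\ge3\varepsilon/4$ and $|\alpha|a_2h^2\le\varepsilon/4$. It follows that $\beta D_v(u)\ge\varepsilon/2$, and so $\beta\ge\varepsilon/(2a_2hk\theta)$. Consequently

$$f^o_{\mathbf z,\lambda}(w)\ge a_1k\beta-|\alpha|a_2h\theta\ge\frac{a_1\varepsilon}{2a_2h\theta}-\frac{\varepsilon\theta}{4h}\ge\frac{a_1\varepsilon}{4a_2h\theta}.$$

*Case 2: $p=2$.* The competitor $\varepsilon D_u/D_u(u)$, spread over the copies of $\pm u$, has $\Omega\le C\varepsilon^2/h^4$. Again $\min J\le C\varepsilon^2/B$. Now $f^o_{\mathbf z,\lambda}=\alpha D_u$, and $\alpha D_u(u)\ge\varepsilon/2$ for large $B$. Hence $f^o_{\mathbf z,\lambda}(w)\ge a_1h\alpha/2\ge a_1\varepsilon/(4a_2h)$. □

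The next lemma shows that such data can come from an admissible target without noise.

**Lemma 6.** *Suppose that $p<2$ or $r\le\frac12$. Let $\varepsilon=c_1h^{2r}$, where $c_1>0$ is a sufficiently small constant. There is $f\in\mathcal H_K$, odd on the disc, such that*

$$f(u)=\varepsilon,\qquad f(v)=0,\qquad\|f\|_K\le C\varepsilon/h,$$

*and the distribution with marginal $\rho_X$ and labels $y=f(x)$ belongs to $\mathcal P_r$. If $r\le\frac12$, then also $f(w)=0$.*

**Proof.** We use $\|L_K^{-1/2}f\|_\rho\le\|f\|_K$ and Hölder's inequality in an eigenbasis of $L_K$. Inverse powers are taken on the range.

*Case 1: $r\le\frac12$.* Let $w'=(0,1)$ and $f=\varepsilon D_{w'}/D_{w'}(u)$. This function vanishes at $\pm v$ and $\pm w$. Since $D_{w'}(u)\ge a_1h/2$, we have $\|f\|_K\le C\varepsilon/h$. Thus

$$\|L_K^{-r}f\|_\rho\le\|f\|_\rho^{1-2r}\|f\|_K^{2r}\le C\varepsilon h^{-2r}=Cc_1 .$$

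The labels are bounded by $\varepsilon\le c_1$.

*Case 2: $r>\frac12$ and $p<2$.* Let $F=D_u-\chi D_v$, where

$$\chi=\frac{D_u(v)}{D_v(v)}\le\frac{a_2h\theta}{a_1k}=\frac{a_2B}{a_1\sqrt N}.$$

Then $F(v)=0$, $\|F\|_K\le Ch$, and $F(u)\ge a_1h^2-a_2^2h^2\theta^2/a_1\ge a_1h^2/2$. Moreover $F=L_Kg$ for

$$g(\pm u)=\pm1/\rho_X(\{u\}),\qquad g(\pm v)=\mp\chi N,\qquad g(\pm w)=0,$$

and $\|g\|_\rho^2\le C(1+\chi^2N)\le C$. So $f=\varepsilon F/F(u)$ satisfies $\|f\|_K\le C\varepsilon/h$ and

$$\|L_K^{-r}f\|_\rho\le\|f\|_K^{2-2r}\|L_K^{-1}f\|_\rho^{2r-1}\le C\varepsilon h^{-2r}=Cc_1 .$$

The labels are bounded by $\kappa\|f\|_K\le Cc_1$. In both cases it remains to take $c_1$ small. □

## 7. Total error

**Proof of Theorem 1.** The events of Proposition 1 and Lemma 4 hold together with confidence $1-7e^{-t}\ge1-\delta$. Proposition 3 gives the bound in the $K$-norm. By Propositions 1 and 2, the first two terms of (7) are at most $Ct\gamma^{2r}$. The third is at most $Ct^3\Theta/m\le Ct^3\gamma^{2r-1}m^{-q}$. □

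**Proof of Theorem 2.** It suffices to give a distribution for each term of (5) and then select the largest term.

*The term $\gamma^{2r}$.* Let $\rho_X$ be uniform on two points $\pm u$ with $|u|=h$, and let the labels be $\pm\varepsilon$, where $\varepsilon=c_1h^{2r}$. Then $f_\rho$ is an eigenfunction of $L_K$ with eigenvalue $D_u(u)/2\ge a_1h^2/2$. So $\rho\in\mathcal P_r$ for small $c_1$.

Comparison with $\mathbf c=0$ gives $\Omega\le\varepsilon^2/\lambda$. By (9),

$$|f^o_{\mathbf z,\lambda}(u)|\le\tfrac12a_2h^2(\varepsilon^2/\lambda)^{1/p}.$$

This is at most $\varepsilon/2$ when $h^2=c\min\{\gamma,1\}$ with $c$ small. The error is then at least $\varepsilon^2/4$ for every sample. This also settles the case $\gamma>\gamma_0$.

*The term $1/m$.* Concentrate $\rho_X$ at $w$, where $K(w,w)>0$. Take labels in $\{-1,1\}$ with mean $m^{-1/2}$ or $-m^{-1/2}$. Both distributions lie in $\mathcal P_r$ for large $m$, and the Kullback–Leibler divergence between their $m$-fold products is bounded. By the two-point method [15, Chapter 2], every estimator has error at least $1/m$ with probability at least $c$ under one of them.

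*The term $\gamma^{2r-1}m^{-q}$ and part (b).* First let $p<2$. Use the target of Lemma 6, and determine $h$ from (10). Then $h^2\asymp\gamma$ and $\varepsilon\asymp\gamma^r$. Take $N=\min\{m,(2h)^{-2/q}\}$. This is at least $N_0$ when $m_0$ is large and $\gamma_0$ is small. On $\mathcal A$, Lemma 5 gives

$$f^o_{\mathbf z,\lambda}(w)\ge\frac{c\,\varepsilon}{h\theta},\qquad\Big(\frac\varepsilon{h\theta}\Big)^2\asymp\gamma^{2r-1}N^{1-q}\asymp\Theta .$$

Both $f_\rho$ and $f_\gamma=T(T+\gamma I)^{-1}f_\rho$ have supremum norm at most $C\varepsilon/h$. Increasing $N_0$ makes $\theta$ so small that this is at most half the lower bound for $f^o_{\mathbf z,\lambda}(w)$. Part (b) follows. Since $f_\rho$ is odd, we also get

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge\frac2m\big(f^o_{\mathbf z,\lambda}(w)-f_\rho(w)\big)^2\ge\frac{c\,\Theta}m.\tag{11}$$

If $\gamma\le m^{-q}$, then $\Theta/m=\gamma^{2r-1}m^{-q}$. If $\gamma>m^{-q}$, the required term is smaller than $\gamma^{2r}$.

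For $p=2$ and $r\le\frac12$, Lemmas 5 and 6 again give (11), because $f_\rho(w)=0$. For $p=2$ and $r>\frac12$, the required term is at most $1/m$.

*The term $m^{-2}\lambda^{-1/p}$.* We may assume $m\lambda^{1/p}\le\frac14$, since otherwise the term is at most $4/m$. Use the same configuration, with independent symmetric signs as labels at $\pm u$ and zero labels elsewhere. Then $f_\rho=0$.

Take $\varepsilon=m^{-1/2}$ and $N=m$, and determine $h$ from (10). We have $h^2\asymp\lambda^{1/p}m^{1-q}$. For $p<2$ we have $k^2=m\lambda^{1/p}\le\frac14$, so the configuration is admissible. By the central limit theorem, conditionally on any design in $\mathcal A$, the inequalities $|\bar y_\pm\mp\varepsilon|\le\varepsilon/B$ hold with probability at least $c$. Lemma 5 then gives

$$\|f_{\mathbf z,\lambda}\|_\rho^2\ge\frac cm\,\frac{\varepsilon^2}{h^2}\,m^{1-q}\ge\frac c{m^2\lambda^{1/p}}.\qquad\square$$

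For Theorem 3(b) we need one more bound, which excludes small values of $\lambda$.

**Lemma 7.** *Suppose that $s$ is attained, and put $\sigma=p/b-1+p/2>0$. Let $m$ be large, $1\le n\le m/\log^2m$, and $\lambda\le c_2m^{p/2-1}n^{-\sigma}$ with a sufficiently small constant $c_2$. There is a distribution with $f_\rho=0$ for which $\|f_{\mathbf z,\lambda}\|_\rho^2\ge n/(16m)$ with probability at least $c$.*

**Proof.** Let $\rho_X$ be uniform on the $n$ points of Definition 1, with independent symmetric signs as labels. By Chernoff's inequality, all counts $n_j$ lie in $[m/(2n),2m/n]$ with probability tending to $1$. Condition on such a design, and let $\bar y_j$ be the average labels.

Each $n_j\bar y_j^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality,

$$Y^2:=\frac1m\sum_jn_j\bar y_j^2\ge\frac n{2m}$$

with probability at least $1/12$.

Interpolate the averages, and spread each coefficient equally over the copies of its point. The eigenvalue assumption shows that the resulting $g\in\mathbb R^m$ satisfies $\|g\|_{p,m}\le\|g\|_m\le Cn^{1/b}Y$. For small $c_2$ we therefore have $\lambda\|g\|_{p,m}^p\le Y^2/4$.

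So the minimizer is within $Y/2$ of the averages in $\|\cdot\|_m$. Hence $\|f_{\mathbf z,\lambda}\|_\rho^2\ge\frac12\|f_{\mathbf z,\lambda}\|_m^2\ge Y^2/8$. □

**Proof of Theorem 3.** Note that $2rq=r(3-2/p)$, and that $(3p-2)(4r+s)\ge4p$ is equivalent to $q(2r+b)\ge1$. We first apply Theorem 1 with $\delta=1/m$. The following choices satisfy (4) for large $m$.

*Case 1: $q(2r+b)\ge1$.* Take $\gamma=(\ell_m/m)^{1/(2r+b)}\ge m^{-q}$. Then $\eta(p,r)\ge\eta^*$.

*Case 2: $q(2r+b)<1$ and $r\le\frac12$.* Take $\gamma=m^{-q}$. Then $\eta(p,r)\ge2rq$.

*Case 3: $q(2r+b)<1$ and $r>\frac12$.* Take $\gamma=(\ell_m/m)^{1/(2r+b)}$. Then $\eta(p,r)\ge\bar\eta:=q+\frac{2r-1}{2r+b}$. Here $\bar\eta<\eta^*$.

These are the lower estimates in (b). Letting $s\to0$ gives those in (a).

For the reverse estimates we use Theorem 2. The term $1/m$ gives $\eta(p,r)\le1$. If $r\le\frac12$, then $\gamma^{2r}+\gamma^{2r-1}m^{-q}\ge m^{-2rq}$ for every $\gamma$, so $\eta(p,r)\le2rq$. If $r>\frac12$, the second term of (5) increases with $\gamma$ and the fourth decreases. At $\gamma=m^{-1/(2r)}$ both equal $m^{-(q+1-1/(2r))}$. This proves (a).

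Now suppose that $s$ is attained. Put $\hat\gamma=m^{-1/(2r+b)}$, so that $\hat\gamma^\omega=m^{p/2-1}\hat\gamma^{b\sigma}$. Let $\iota\ge0$ be small and $\gamma\le\hat\gamma m^{-\iota}$. Then Lemma 7 applies with $n=\lfloor c\,\hat\gamma^{-b}m^{\iota\omega/\sigma}\rfloor$. It gives, with probability at least $c$, an error of at least

$$c\,m^{-\eta^*+\iota\omega/\sigma}.\tag{12}$$

Taking $\iota=0$, and using the first term of (5) for $\gamma\ge\hat\gamma$, we obtain $\eta(p,r)\le\eta^*$. This settles Cases 1 and 2.

In Case 3, choose $\iota>0$ so small that $\bar\eta+\iota(2r-1)<\eta^*$. For $\gamma\le\hat\gamma m^{-\iota}$ use (12). For larger $\gamma$, Theorem 2 gives an error of at least $c\,m^{-\bar\eta-\iota(2r-1)}$. Both bounds exceed $m^{-\eta^*}$ by a positive power of $m$. Hence $\eta(p,r)<\eta^*$. □
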